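# Log-Concave Bregman–Moreau Smoothing on Convex Bodies: Sharp Regularity Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman proximal Langevin algorithms replace a nonsmooth convex potential by a Bregman–Moreau envelope. The surrogate distribution lives on the domain of a Legendre function, and it is log-concave for every target exactly when the associated Bregman divergence is jointly convex. We ask which convex bodies are domains of such Legendre functions, and find two sharp thresholds in every dimension $d\ge2$. Every convex body with $C^4$ boundary is such a domain, but there is a strictly convex body, of class $C^{3,\alpha}$ for all $\alpha<1$, which is not. For positively curved $C^2$ bodies, it suffices that the gradient of a defining function have second differences $o(r/\sqrt{\log(1/r)})$ at step $r$. This becomes false when $o$ is replaced by $O$.

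## 1 Introduction

A standard way to sample a nonsmooth log-concave density is to smooth its potential and run a Langevin algorithm on the result. Durmus, Moulines and Pereyra (2018) use the Moreau envelope for this purpose. Lau and Liu (2022) use Bregman–Moreau envelopes, which let the smoothing follow the geometry of a Legendre function $\psi$. In this paper, we study which geometries are available.

### 1.1 Bregman–Moreau Surrogates and Their Supports

Let $f,g$ be convex, let $\psi$ be Legendre, and put $\mathcal Y=\operatorname{int}\operatorname{dom}\psi$. The target and its surrogate are
$$\pi\propto e^{-f-g}\,\mathbf 1_{\mathcal Y},\qquad \pi^\psi_\lambda\propto e^{-f-\mathrm{env}^\psi_{\lambda,g}}\,\mathbf 1_{\mathcal Y}.\tag{1}$$
The envelope is infinite outside $\overline{\mathcal Y}$, so the domain of $\psi$ imposes a constraint exactly, for every $\lambda>0$.

Assumption 3.5 of Lau and Liu requires the Bregman divergence $D_\psi$ to be jointly convex. This is what keeps the surrogate log-concave, and it cannot be weakened (Proposition 3.2). It competes with the Legendre property: the gradient of $\psi$ must blow up at every boundary point, while joint convexity allows at most logarithmic growth. We therefore ask:

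> *Which convex bodies are the domain of a Legendre function with a jointly convex Bregman divergence?*

We call such domains *admissible*.

### 1.2 Contributions

We determine how much boundary regularity guarantees admissibility. In the table, $\omega_F$ is the Zygmund modulus (2) of the gradient of a defining function $F$.

| Curvature assumption | Always admissible | A counterexample exists |
|---|---|---|
| None | $C^4$ (Theorem 3.3) | $C^{3,\alpha}$ for all $\alpha<1$ (Theorem 4.2) |
| Continuous and positive | $\omega_F(r)=o\big(\log^{-1/2}\frac1r\big)$ (Theorem 3.4) | $\omega_F(r)=O\big(\log^{-1/2}\frac1r\big)$ (Theorem 4.1) |

The existence proofs are constructive and give log-concave surrogates with bias $O(\lambda)$ for Lipschitz $g$. The counterexamples exclude every Legendre function, with no further smoothness assumed. We know of no earlier existence theorem for general smooth bodies, and of no earlier example of an inadmissible convex body.

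### 1.3 Related Work

#### 1.3.1 Bregman–Moreau Envelopes

Joint convexity is a standing assumption in Bauschke, Combettes and Noll (2006) and in Bauschke, Dao and Lindstrom (2018). Their examples live on $\mathbb R^d$, the orthant and the cube. Wang and Bauschke (2022) exhibit nonconvex envelopes when the assumption is dropped, and Aguirre and Ostrovskii (2026) use it on the simplex to prove oracle lower bounds. The recent sampling analyses of Xin and Zhang (2026) and Wang and Lu (2026) use quadratic $\psi$.

#### 1.3.2 Jointly Convex Bregman Divergences

The closest work is Bauschke and Borwein (2001), who show that $D_\psi$ is jointly convex exactly when $(\nabla^2\psi)^{-1}$ is matrix concave. This tests a given function but does not produce one on a given domain. Matrix versions appear in Chen and Tropp (2014) and Pitrik and Virosztek (2015). The joint convexity of quantum relative entropy (Lindblad, 1974) shows that spectrahedra are admissible.

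#### 1.3.3 Restrictions on the Domain

Other requirements on $\psi$ have very different answers. Every convex body has a self-concordant barrier (Nesterov and Nemirovskii, 1994). Bregman's classical continuity conditions force a polytope (Pauwels, 2023). Monotonicity of $D_\psi$ forces a body of rank two to be a ball (Harremoës, 2017).

Our proofs borrow two classical tools: the inequality of Glaeser (1963) for nonnegative functions, and lacunary series. The scale $r/\sqrt{\log(1/r)}$ is also critical for absolute continuity in the work of Weiss and Zygmund (1959).

### 1.4 Notation

Subscripts on functions denote directional derivatives, as in $F_{hk}=\nabla^2F[h,k]$. We write
$$\Delta_h^2F(x)=F(x+h)-2F(x)+F(x-h),\qquad \Delta_h^4=\Delta_h^2\Delta_h^2 .$$
The mean over an interval $I$ is $\operatorname{avg}_I$, and $tI$ is the concentric interval of length $t|I|$. The positive constants $c,C$ may change from line to line.

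## 2 Preliminaries

**Definition 2.1 (Legendre functions).** A proper closed convex function $\psi$ is *Legendre* if it is differentiable and strictly convex on $\mathcal Y=\operatorname{int}\operatorname{dom}\psi\neq\varnothing$, and $|\nabla\psi|\to\infty$ at every point of $\partial\mathcal Y$.

By Rockafellar (1970, Lemma 26.2), the last condition is equivalent to
$$\langle\nabla\psi(x+t(z-x)),z-x\rangle\to-\infty\quad\text{as }t\downarrow0,\qquad\text{for all }x\in\partial\mathcal Y,\ z\in\mathcal Y .$$

**Definition 2.2 (Divergence and envelopes).** Put $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$ for $y\in\mathcal Y$, and $D_\psi(x,y)=+\infty$ otherwise. The left and right envelopes are
$$\overleftarrow{\mathrm{env}}^\psi_{\lambda,g}(x)=\inf_y\Big\{g(y)+\tfrac1\lambda D_\psi(y,x)\Big\},\qquad \overrightarrow{\mathrm{env}}^\psi_{\lambda,g}(x)=\inf_y\Big\{g(y)+\tfrac1\lambda D_\psi(x,y)\Big\}.$$

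**Definition 2.3 (Admissible domains).** For an open convex set $\mathcal Y$, let $\mathcal J(\mathcal Y)$ be the cone of differentiable convex functions $\psi$ on $\mathcal Y$ such that $D_\psi$ is convex on $\mathcal Y\times\mathcal Y$. The set $\mathcal Y$ is *admissible* if some Legendre function with $\operatorname{int}\operatorname{dom}\psi=\mathcal Y$ belongs to $\mathcal J(\mathcal Y)$.

We use the Bauschke–Borwein criterion in the following form.

**Lemma 2.4.** *A differentiable convex function $\psi$ belongs to $\mathcal J(\mathcal Y)$ if and only if it is $C^2$ and $Q_\psi(x,h)=\psi_{hh}(x)$ is convex on $\mathcal Y\times\mathbb R^d$. In that case:*

*(a) the fourth derivative of the restriction of $\psi$ to any line is a nonnegative measure;*

*(b) if $\psi$ is strictly convex and $h\ne0$, then $\psi_{hh}>0$ and $1/\psi_{hh}$ is concave on $\mathcal Y$.*

## 3 Legendre Functions with Jointly Convex Divergences

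### 3.1 Assumptions and Related Properties

**Assumption 3.1.** *The function $F\in C^2(\mathbb R^d)$ is convex, and $\mathcal Y=\{F<0\}$ is nonempty and bounded.*

For a body with $C^2$ boundary, one can take the sixth power of its gauge about an interior point, minus one. This $F$ inherits the regularity of the boundary up to $C^4$. Its Hessian is positive definite on $\partial\mathcal Y$ when the curvature is positive.

The next proposition connects admissibility to sampling. The proofs of all statements are in the appendices.

**Proposition 3.2.** *Let $\psi$ be Legendre with bounded domain. Then $\psi\in\mathcal J(\mathcal Y)$ if and only if $\overleftarrow{\mathrm{env}}^\psi_{\lambda,g}$ is convex on $\mathcal Y$ for every $\lambda>0$ and every convex $g\colon\mathbb R^d\to\mathbb R$. If $\psi$ is $C^2$ with positive definite Hessian, the same holds for the right envelope. In both cases it suffices to test linear $g$.*

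### 3.2 Bodies with $C^4$ Boundary

**Theorem 3.3.** *Let Assumption 3.1 hold with $F\in C^4$. Then $\mathcal Y$ is admissible. If $\nabla^4F$ is locally Hölder continuous, one can take*
$$\psi(x)=-F(x)\log(-F(x))+A|x|^4+A'|x|^2\qquad(x\in\overline{\mathcal Y})$$
*for suitable constants $A,A'>0$.*

The boundary may contain flat pieces, and its curvature may vanish on an arbitrary set.

### 3.3 Positively Curved Bodies

Positive curvature saves almost two derivatives. Define
$$\omega_F(r)=\sup\Big\{\frac{|\Delta^2_h\nabla F(x)|}{|h|}:\ 0<|h|\le r,\ \operatorname{dist}(x,\mathcal Y)\le1\Big\}.\tag{2}$$
This is bounded by the local modulus of continuity of $\nabla^2F$.

**Theorem 3.4.** *Let Assumption 3.1 hold with $\nabla^2F\succ0$ on $\partial\mathcal Y$. If*
$$\omega_F(r)=o\big((\log(1/r))^{-1/2}\big)\qquad(r\downarrow0),$$
*then $\mathcal Y$ is admissible. In particular, every positively curved $C^{2,\alpha}$ body with $\alpha>0$ is admissible.*

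Up to a quartic polynomial, the Legendre function is $\int_T^\infty e^{\tau F^\tau}\,d\tau/(\tau^2\log\tau)$. Here $F^\tau$ is a regularization of $F$ at scale $\tau^{-1/2}(\log\tau)^{-1/4}$.

**Corollary 3.5.** *In Theorems 3.3 and 3.4, $\psi$ can be chosen $1$-strongly convex and satisfying Assumptions 3.4 and 3.5 of Lau and Liu (2022). For convex $f,g\colon\mathbb R^d\to\mathbb R$ with $g$ Lipschitz, both surrogates in (1) are then log-concave, and*
$$\|\pi_\lambda^\psi-\pi\|_{\rm TV}\le\lambda\|g\|_{\rm Lip}^2/2 .$$

## 4 Sharpness Analysis

**Theorem 4.1.** *For every $d\ge2$ there is an $F$ satisfying Assumption 3.1, with $\nabla^2F\succ0$ everywhere and*
$$\omega_F(r)=O\big((\log(1/r))^{-1/2}\big),$$
*such that $\mathcal Y$ is not admissible. Moreover, $\nabla^2F$ has local modulus of continuity $O\big(\log\log(1/r)/\sqrt{\log(1/r)}\big)$.*

Thus, for positively curved bodies, a Hessian with modulus of continuity $(\log(1/r))^{-s}$ guarantees admissibility when $s>1/2$, and does not when $s<1/2$.

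**Theorem 4.2.** *For every $d\ge2$ there is a strictly convex $F$ satisfying Assumption 3.1, locally of class $C^{3,\alpha}$ for every $\alpha<1$, such that $\mathcal Y$ is not admissible.*

By Proposition 3.2, every Legendre function on either body turns some linear function into a nonconvex left envelope.

The mechanism is as follows. Suppose that $\mathcal Y$ is locally $\{y>v(x)\}$, and put $a(x,u)=u\,\psi_{yy}(x,v(x)+u)$. The Legendre property requires $\int_0a(x,u)\,du/u=\infty$ for every $x$. Joint convexity implies that $a$ can only decrease as $u\downarrow0$.

We show that $a$ can stay nearly constant over a range of heights only if $v$ is close to a function with a controlled fourth derivative. A curvature oscillation of size $\kappa$ then costs a fraction of order $\kappa^2$ of $a$. Oscillations of size $\sqrt{K/j}$ at the $j$-th scale, with $K$ large, make the integral converge at some point.

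## 5 Examples

**Smooth constraints.** The formula in Theorem 3.3 applies to every nonempty bounded set $\{F<0\}$ with $F$ smooth and convex. This includes the likelihood regions of ridge-regularized logistic regression. It also includes $\{x_1^4+x_2^4<1\}$, whose closure is not a spectrahedron (Helton and Vinnikov, 2007). Nonempty finite intersections of admissible sets are admissible, by adding the Legendre functions.

**The whole space.** A positive concave function on $\mathbb R^d$ is constant. By Lemma 2.4(b), the Legendre functions in $\mathcal J(\mathbb R^d)$ are therefore quadratic. In particular, the hyperbolic entropy used for smoothing in Appendix B.1 of Lau and Liu (2022) does not satisfy their Assumption 3.5. Non-quadratic smoothing under that assumption requires a domain with a boundary.

## 6 Discussion

Whether a convex body supports convexity-preserving Bregman–Moreau smoothing depends on the fine regularity of its boundary. We have located the threshold both with and without positive curvature.

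Several questions remain. We have not decided the endpoint class $C^{3,1}$, and we do not give a necessary and sufficient condition for an individual body. We also make no claim about mixing times. Such a bound would require tracking how our constants depend on the dimension and pairing $\psi$ with a suitable mirror map.

# Appendix

## A Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.4

For $\psi\in C^2$, the equivalence follows from
$$D_\psi(x,y)=\int_0^1(1-t)\,Q_\psi(y+t(x-y),x-y)\,dt,\qquad Q_\psi(x,h)=\lim_{t\to0}2t^{-2}D_\psi(x+th,x).$$

Now let $\psi\in\mathcal J(\mathcal Y)$ be arbitrary. Its mollifications $\psi^\varepsilon$ have jointly convex divergences on slightly smaller domains. The functions $\psi^\varepsilon_{hh}$ are therefore nonnegative and convex. Testing against a cutoff shows that they are locally bounded in $L^1$. Such a family is locally bounded and equi-Lipschitz, so $\psi\in C^2$.

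Part (a) holds because $\psi_{hh}$ is convex.

For (b), suppose $Q_\psi(x,h)=0$. For $y\in\mathcal Y$ and $0<t<1$,
$$Q_\psi((1-t)x+ty,h)\le(1-t)\,Q_\psi\big(x,\tfrac h{1-t}\big)+t\,Q_\psi(y,0)=0 .$$
Hence $\psi_{hh}\equiv0$, contradicting strict convexity. Finally, $-1/\psi_{hh}(x)=\min_s\{Q_\psi(x,sh)-2s\}$ is a partial minimum of a convex function, so it is convex. ∎

### A.2 Proof of Proposition 3.2

A closed convex function is continuous along segments in its domain. Joint convexity therefore extends to $\operatorname{dom}\psi\times\mathcal Y$, and both envelopes are convex by partial minimization.

Conversely, write $g_p=\langle p,\cdot\rangle$. The Fenchel–Moreau theorem applied to $D_\psi(\cdot,x)$ gives
$$D_\psi(y,x)=\sup_p\big\{\overleftarrow{\mathrm{env}}^\psi_{1,g_p}(x)-\langle p,y\rangle\big\}.$$
If these envelopes are convex, then $D_\psi$ is jointly convex.

For the right envelope, fix $x\in\mathcal Y$. The function $D_\psi(x,x+h)=\frac12Q_\psi(x,h)+o(|h|^2)$ is nondecreasing along rays in $h$. Since $\mathcal Y$ is bounded, it is at least $c|h|^2$. Only $|h|=O(\lambda)$ matters in the infimum, and so
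$$\lambda^{-1}\big(\overrightarrow{\mathrm{env}}^\psi_{\lambda,g_p}(x)-\langle p,x\rangle\big)\longrightarrow-\tfrac12\langle p,\nabla^2\psi(x)^{-1}p\rangle\qquad(\lambda\downarrow0).$$
If the envelopes are convex, so is this limit. Then $Q_\psi(x,h)=\sup_p\{2\langle p,h\rangle-\langle p,\nabla^2\psi(x)^{-1}p\rangle\}$ is convex. ∎

### A.3 Proof of Theorem 3.3

For $\psi\in C^4$, put
$$\mathcal B_\psi(x;h,k,m)=\frac{d^2}{dt^2}\Big|_{t=0}Q_\psi(x+tk,h+tm)=\psi_{hhkk}+4\psi_{hkm}+2\psi_{mm}.$$
This is linear in $\psi$ and symmetric in $h,k$. If $\mathcal B_\psi\ge0$, then $\psi\in\mathcal J(\mathcal Y)$. Replacing $(h,k,m)$ by $(sh,tk,stm)$ multiplies $\mathcal B_\psi$ by $s^2t^2$. We may therefore take $|h|=|k|=1$, and we do so in the rest of Appendix A.

**Lemma A.1.** *Let $\mathcal Y$ be bounded and $\psi_0\in C^4(\mathcal Y)\cap C(\overline{\mathcal Y})$. Suppose that $\mathcal B_{\psi_0}\ge-A(1+|m|^2)$ and that $|\nabla\psi_0|\to\infty$ at $\partial\mathcal Y$. For large $A'$, the function $\psi_0+A|x|^4+A'|x|^2$, extended by $+\infty$ off $\overline{\mathcal Y}$, is Legendre and belongs to $\mathcal J(\mathcal Y)$.*

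*Proof.* For $|x|\le R$ we have $\mathcal B_{|\cdot|^4}\ge8-96R|m|\ge1-C|m|^2$. Also $\mathcal B_{|\cdot|^2}=4|m|^2$. The sum thus has $\mathcal B\ge0$ for large $A'$. Increasing $A'$ further gives strict convexity. ∎

Let $\phi$ be a scalar function, and put $X=F_hF_k$ and $Z=F_m+F_{hk}$. The chain rule gives
$$\begin{aligned}\mathcal B_{\phi\circ F}={}&\phi''''X^2+4\phi'''XZ+2\phi''Z^2+\phi'''\big(F_h^2F_{kk}+F_k^2F_{hh}\big)\\&+\phi''\big[F_{hh}F_{kk}+2F_h(F_{hkk}+2F_{km})+2F_k(F_{hhk}+2F_{hm})\big]+\phi'\mathcal B_F .\end{aligned}\tag{A.1}$$

**Step 1: two consequences of convexity.** All estimates here are uniform on $\overline{\mathcal Y}$. For bounded $t$,
$$0\le F_{kk}(x\pm th)\le F_{kk}(x)\pm tF_{hkk}(x)+Ct^2 .$$
This yields Glaeser's inequality $|F_{hkk}|\le C\sqrt{F_{kk}}$. Together with Cauchy–Schwarz for $\nabla^2F$, it gives
$$|F_{hkk}+2F_{km}|\le C\sqrt{F_{kk}}\,(1+|m|).\tag{A.2}$$

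Let $\sigma=\min(F_{hh},F_{kk})$. By symmetry, assume $\sigma=F_{hh}$. The function $q(t)=Q_F(x+tk,h+tm)$ is nonnegative, with $q(0)=\sigma$ and $q''(0)=\mathcal B_F$. For $|s|\le t\le1$,
$$|q''(s)-q''(0)|\le\epsilon(t)(1+|m|^2),$$
where $\epsilon(t)\to0$ as $t\to0$. If $\nabla^4F$ is Hölder, $\epsilon(t)$ is bounded by a multiple of a positive power of $t$. Since $q(t)+q(-t)\ge0$, we obtain
$$\mathcal B_F\ge-2\sigma t^{-2}-\epsilon(t)(1+|m|^2)\qquad(0<t\le1).\tag{A.3}$$

**Step 2: shifted entropies.** Rescale $F$ so that $F\ge-1/2$. For $0\le\delta\le1/2$, put $u=\delta-F$ and $\psi^\delta=u\log u-u$. In (A.1) we then have
$$\phi'=L:=\log(1/u)\ge0,\qquad\phi''=u^{-1},\qquad\phi'''=u^{-2},\qquad\phi''''=2u^{-3}.$$
The first three terms sum to $2u^{-1}(X/u+Z)^2\ge0$. By (A.2),
$$u^{-2}F_h^2F_{kk}+2u^{-1}F_h(F_{hkk}+2F_{km})\ge-C(1+|m|^2),$$
and likewise with $h$ and $k$ exchanged. For the remaining terms, apply (A.3) with $t=u^{1/8}$:
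$$\begin{aligned}u^{-1}F_{hh}F_{kk}+L\mathcal B_F&\ge\sigma^2u^{-1}-2L\sigma u^{-1/4}-L\epsilon(u^{1/8})(1+|m|^2)\\&\ge-L^2u^{1/2}-L\epsilon(u^{1/8})(1+|m|^2).\end{aligned}$$
Hence $\mathcal B_{\psi^\delta}\ge-A(\delta)(1+|m|^2)$, where
$$A(\delta)=C+\sup_{\delta<u\le1}\epsilon(u^{1/8})\log(1/u)=o(\log(1/\delta)).$$

**Step 3: conclusion.** Note that $\nabla F\ne0$ on $\partial\mathcal Y$. In the Hölder case $A(0)<\infty$, so Lemma A.1 applies to $\psi^0$. Adding a multiple of $F$ changes $\mathcal B$ by $O(1+|m|^2)$, which gives the stated formula.

In general, choose $\delta_j\downarrow0$ with $\sum_jA(\delta_j)/\log(1/\delta_j)<\infty$, and put $\psi_0=\sum_j\psi^{\delta_j}/\log(1/\delta_j)$. The series converges uniformly on $\overline{\mathcal Y}$ and in $C^4_{\rm loc}(\mathcal Y)$. Moreover,
$$\nabla\psi_0=\nabla F\sum_j\frac{\log(1/(\delta_j-F))}{\log(1/\delta_j)} .$$
Each summand is nonnegative and tends to $1$ at the boundary, so $|\nabla\psi_0|\to\infty$ there. Lemma A.1 completes the proof. ∎

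### A.4 Proof of Theorem 3.4

**Step 1: regularization.** Let $\varrho^0$ be a smooth even probability density supported in the ball of radius $1/4$. Put $\varrho=\varrho^0*\varrho^0$, $\varrho_r=r^{-d}\varrho(\cdot/r)$ and
$$F^{[r]}=\tfrac43F*\varrho_r-\tfrac13F*\varrho_{2r}.$$
For small $r$, with $\omega=\omega_F(r)$, the following hold near $\overline{\mathcal Y}$:
$$|F^{[r]}-F|\le C\omega r^2,\qquad|\nabla F^{[r]}-\nabla F|\le C\omega r,\qquad|\nabla^jF^{[r]}|\le C\omega r^{2-j}\quad(j=3,4).$$

The first bound follows from $F^{[r]}-F=-\frac16\int\Delta^4_{rz}F\,\varrho(z)\,dz$ and $|\Delta_h^4F|\le2\omega_F(|h|)|h|^2$. The second follows from the evenness of $\varrho$. For $j=3$, use that $\nabla^2\varrho^0$ is even with integral zero. For $j=4$, put the additional derivative on the second factor $\varrho^0$.

Interpolating between first and third derivatives gives $|\nabla^2F^{[r]}-\nabla^2F^{[r']}|\le C\omega$ for $r/2\le r'\le r$. Also $\nabla^2F^{[r]}\to\nabla^2F$ uniformly.

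Write $\ell=\log\tau$, and let $F^\tau=F^{[r]}$ with $r=\tau^{-1/2}\ell^{-1/4}$. As $\tau\to\infty$,
$$\begin{gathered}\tau|F^\tau-F|=o(\ell^{-1}),\qquad\sqrt\tau\,|\nabla F^\tau-\nabla F|=o(\ell^{-1/2}),\\|\nabla^3F^\tau|=o(\sqrt\tau),\qquad|\nabla^4F^\tau|=o(\tau),\\|\nabla^2F^\tau-\nabla^2F^{\tau'}|=o(\ell^{-1/2})\quad\text{for }\tau\le\tau'\le2\tau.\end{gathered}\tag{A.4}$$
For a large $T\ge e$, fixed below, define
$$\psi_0=\int_T^\infty\tau^{-2}e^{\tau F^\tau}\,\frac{d\tau}{\log\tau}.$$
This is smooth on $\mathcal Y$ and continuous on $\overline{\mathcal Y}$. Put $u=-F(x)$. As $u\downarrow0$,
$$\langle\nabla\psi_0,\nabla F\rangle\ge c\int_T^\infty\frac{e^{-\tau u}\,d\tau}{\tau\log\tau}\to\infty .$$
By Lemma A.1 and compactness, it suffices to prove $\mathcal B_{\psi_0}\ge-C|m|^2$ for small $u$. In that region $\nabla^2F^\tau\succeq c_0I$ for all large $\tau$, with $c_0>0$.

**Step 2: a bound for each $\tau$.** Let $P(Y,Z)=Y^2+4YZ+2Z^2$. Formula (A.1), applied to $F^\tau$, reads
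$$\mathcal B_{\tau^{-2}e^{\tau F^\tau}}=e^{\tau F^\tau}\big[P(\tau X^\tau,Z^\tau)+S^\tau\big],$$
where $S^\tau$ collects all terms after the first three. Put
$$\beta=(F_h^2+F_k^2)^{1/2},\qquad G=1+\tau\beta^2+|m|^2/\tau .$$
By (A.4), uniformly in $x,h,k,m$,
$$\begin{gathered}\tau(F_h^\tau)^2\ge\tfrac12\tau F_h^2-o(1),\qquad F^\tau_{hh}F^\tau_{kk}\ge c_0^2,\qquad\tau^{-1}\mathcal B_{F^\tau}\ge2c_0|m|^2/\tau-o(G),\\|F_h^\tau F^\tau_{hkk}|=o(G),\qquad|F^\tau_hF^\tau_{km}|\le C\beta|m|+o(G).\end{gathered}$$
The same bounds hold with $h$ and $k$ exchanged. Thus $S^\tau\ge4cG-C\beta|m|$ for large $\tau$.

Next put
$$\bar Z=F_m+F^{1/u}_{hk},\qquad H=\tau^2X^2+\bar Z^2,\qquad e_\tau=|\nabla^2F^\tau-\nabla^2F^{1/u}| .$$
By (A.4),
$$\eta:=\tau|X^\tau-X|+|Z^\tau-\bar Z|\le o(\ell^{-1/2})\sqrt G+e_\tau .$$
For every fixed $\varepsilon>0$, Young's inequality gives
$$|P(\tau X^\tau,Z^\tau)-P(\tau X,\bar Z)|\le C(\eta\sqrt H+\eta^2)\le\frac{\varepsilon H}{2\ell}+o(G)+C_\varepsilon\ell e_\tau^2 .$$
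Finally, $e^{\tau F^\tau}=e^{-\tau u}(1+o(\ell^{-1}))$ and $|P(\tau X,\bar Z)|\le4H$. Hence, for $\tau\ge T(\varepsilon)$,
$$\mathcal B_{\tau^{-2}e^{\tau F^\tau}}\ge e^{-\tau u}\Big[P(\tau X,\bar Z)-\frac{\varepsilon H}\ell+cG-C\beta|m|-C_\varepsilon\ell e_\tau^2\Big].\tag{A.5}$$
Let $C_0=\int_0^\infty(1+t^2)(1+|\log t|)^2e^{-t}\,dt$. We fix $\varepsilon=1/(8C_0)$ and then $T\ge T(\varepsilon)$.

**Step 3: integration.** Put $t=\tau u$, $\Lambda=\log(1/u)$ and $Y=X/u$, so that $\ell=\Lambda+\log t$. Then $u\Lambda\,\mathcal B_{\psi_0}$ is at least the integral of the bracket in (A.5) against
$$d\nu=\frac\Lambda\ell\,e^{-t}\,\mathbf 1_{t\ge Tu}\,dt .$$
Since $\ell\ge1$,
$$\frac\Lambda\ell\le1+|\log t|,\qquad\frac\Lambda\ell=1-\frac{\log t}\Lambda+\frac{\log^2t}{\Lambda^2}\cdot\frac\Lambda\ell .$$
Therefore $\int t^j\,d\nu=j!-\Gamma'(j+1)/\Lambda+O(\Lambda^{-2})$ for $j=0,1,2$. With Euler's constant $\gamma$, the three values of $\Gamma'$ are $-\gamma$, $1-\gamma$ and $3-2\gamma$. It follows that
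$$\int P(tY,\bar Z)\,d\nu=2\Big(1+\frac\gamma\Lambda\Big)(Y+\bar Z)^2+\frac{Y^2-4Y(Y+\bar Z)}\Lambda+O\Big(\frac{Y^2+\bar Z^2}{\Lambda^2}\Big).$$
Use $4|Y(Y+\bar Z)|\le Y^2/2+8(Y+\bar Z)^2$ and $Y^2+\bar Z^2\le3Y^2+2(Y+\bar Z)^2$. For small $u$ they give
$$\int P(tY,\bar Z)\,d\nu\ \ge\ \frac{Y^2+\bar Z^2}{8\Lambda}\ \ge\ \varepsilon\int\frac H\ell\,d\nu .$$

For $t\ge\sqrt u$, chaining the last estimate in (A.4) gives $e_\tau\le o(\Lambda^{-1/2})(1+|\log t|)$. For $t<\sqrt u$ we have $e_\tau\le C$. Hence
$$\int\ell e_\tau^2\,d\nu=\Lambda\int_{Tu}^\infty e_\tau^2\,e^{-t}\,dt\to0\qquad(u\downarrow0).$$
Altogether, for small $u$,
$$u\Lambda\,\mathcal B_{\psi_0}\ge\frac c2\Big(1+\frac{\beta^2}u\Big)-2C\beta|m|-o(1)\ge-C'u|m|^2 .$$
This is the required bound. ∎

### A.5 Proof of Corollary 3.5

Add $|x|^2/2$ to the function given by Lemma A.1. The result is Legendre, $C^4$ on $\mathcal Y$ and $1$-strongly convex. Its divergence is jointly convex, and is continuous and strictly convex in the second argument. The coercivity requirements hold because the domain is bounded. These are the conditions in the two cited assumptions.

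Log-concavity follows from Proposition 3.2. As in Lau and Liu, the bound $D_\psi(x,y)\ge|x-y|^2/2$ gives
$$0\le g-\mathrm{env}^\psi_{\lambda,g}\le\delta:=\lambda\|g\|^2_{\rm Lip}/2\quad\text{on }\mathcal Y .$$
Thus $\pi^\psi_\lambda\ge e^{-\delta}\pi$, and the total variation distance is at most $1-e^{-\delta}\le\delta$. ∎

## B Proofs of Section 4

### B.1 Estimates near a Boundary Curve

Let $v\in C^2(\mathbb R)$ satisfy $0\le v''\le2$. Let $\psi$ be strictly convex and belong to $\mathcal J$ of an open convex set containing
$$\mathcal R=\{(x,y):|x|\le5,\ 0<y-v(x)\le100\}.$$
Define $a(x,u)=u\,\psi_{yy}(x,v(x)+u)$. For a base point $x$ and a scale $W>0$, put
$$\psi^{x,W}(s,t)=W^{-2}\psi\big(x+Ws,\ v(x)+v'(x)Ws+W^2t\big).$$
In these coordinates the graph of $v$ becomes $t=v^{x,W}(s)$, with $0\le v^{x,W}(s)\le s^2$. Moreover,
$$\big(t-v^{x,W}(s)\big)\,\psi^{x,W}_{tt}(s,t)=a\big(x+Ws,\ W^2(t-v^{x,W}(s))\big).$$
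For $|x|\le1/2$, $W\le1$ and $5\le t\le6$, let
$$\mu(x,W,t)=\Delta_1^4\big[\psi^{x,W}(\cdot,t)\big](0).$$

Recall that $\Delta_W^4\phi(x)=W^3\int B((\xi-x)/W)\,\phi''''(d\xi)$, where $B$ is the cubic B-spline. It is an even unimodal probability density on $[-2,2]$, with $B(0)=2/3$ and $B(1)=1/6$. If $\phi''''\ge0$, then
$$\tfrac16W^3\,\phi''''([x-W,x+W])\le\Delta^4_W\phi(x)\le\tfrac23W^3\,\phi''''([x-2W,x+2W]).\tag{B.1}$$

**Lemma B.1.** *Let $|x|\le1/2$.*

*(a) The function $a$ is nondecreasing in $u$.*

*(b) If $u\le64$, $\delta\le1/8$ and $|x'-x|\le\delta\sqrt u$, then $a(x',u)\le a(x,u)/(1-4\delta)$.*

*(c) If $W\le1$, $|x'|\le1/2$, $|x'-x|\le W/2$ and $5\le t\le6$, then, with an absolute constant $C$,*
$$\mu(x',W/16,t)\le\tfrac12\,\mu(x,W,5)+C\,a(x,64W^2).$$

*Proof.* (a) The function $u\mapsto1/\psi_{yy}(x,v(x)+u)$ is positive and concave, so its ratio to $u$ is nonincreasing.

(b) Take $W=\sqrt u$. The function $b=1/\psi^{x,W}_{tt}$ is positive and concave on the disc of radius $1/2$ about $z_0=(0,1)$. Hence $b(z)\ge(1-2|z-z_0|)\,b(z_0)$ there. Apply this at $z=(s,1+v^{x,W}(s))$ with $s=(x'-x)/W$, for which $|z-z_0|\le2\delta$.

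(c) Let $L_0$ be the tangent to $v$ at $x'$, raised by $t(W/16)^2$. Let $L_1$ be the tangent at $x$, raised by $5W^2$. Put $L_2=2L_1-L_0$ and $\phi_i(\xi)=\psi(\xi,L_i(\xi))$.

For $|\xi-x'|\le W/8$ we have $v<L_0<L_1<L_2\le v+10W^2$. By (a) and (b),
$$0\le\phi_0+\phi_2-2\phi_1\le\int_{L_0}^{L_2}(y-v)\,\psi_{yy}\,dy\le20W^2a(x,64W^2).$$
Each $\phi_i''''$ is nonnegative by Lemma 2.4(a). Take fourth differences, discard the contribution of $\phi_2$, and use (B.1):
$$\begin{aligned}\Delta^4_{W/16}\phi_0(x')&\le2\Delta^4_{W/16}\phi_1(x')+CW^2a(x,64W^2)\\&\le8\cdot16^{-3}\,\Delta_W^4\phi_1(x)+CW^2a(x,64W^2).\end{aligned}$$
Dividing by $(W/16)^2$ proves the claim. ∎

The next lemma shows that roughness of $v$ forces $a$ to decrease.

**Lemma B.2.** *There is an absolute $\delta_0>0$, and for each $M$ a constant $C_M\ge1$, with the following property. Let $|x|\le1/2$, $W\le1$ and $A>0$. Suppose that $\mu(x,W,t)\le MA$ for $5\le t\le6$, and that*
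$$(1-\delta_0)A\le a(\xi,u)\le A\qquad(|\xi-x|\le W,\ W^2\le u\le6W^2).$$
*Then, for $0<h\le1/8$,*
$$W^{-2}\operatorname*{avg}_{|\xi-x|\le W/2}|\Delta^4_{hW}v(\xi)|\le C_M\Big(h^4+\operatorname*{avg}_{|\xi-x|\le W}\frac{a(\xi,6W^2)-a(\xi,W^2)}A\Big).$$

*Proof.* Normalize $A=1$. Write $\Psi=\psi^{x,W}$, $\tilde v=v^{x,W}$ and $\tilde a=(t-\tilde v)\Psi_{tt}$. Fix a smooth probability density $\theta$ supported in $(5,6)$. For $|s|\le1$, set
$$P_1(s)=\int\theta'(t)\,\Psi_{tt}(s,t)\,dt,\qquad P_2(s)=\int t\,\theta'(t)\,\Psi_{tt}(s,t)\,dt .$$
Both are bounded by an absolute constant. Since
$$\int\frac{\theta'(t)}{t-\tilde v}\,dt=\int\frac{\theta(t)}{(t-\tilde v)^2}\,dt\ge\frac1{36},$$
we have $P_1\ge1/40$ if $\delta_0$ is small.

By (B.1), the measure $\partial_s^4\Psi(\cdot,t)$ has mass at most $6M$ on $[-1,1]$. Integrating by parts twice in $t$ shows that each $P_i''''$ is a measure of total variation at most $CM$ on $(-1,1)$. Since $P_i$ is bounded, its first three derivatives are bounded in terms of $M$ as well. By the Leibniz rule, the fourth derivative of $q=P_2/P_1$ has total variation at most $C_M$. Therefore
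$$\int_{-1/2}^{1/2}|\Delta_h^4q|\le C_Mh^4 .$$

On the other hand, $P_2-\tilde vP_1=\int\theta'(t)\,\tilde a(s,t)\,dt$ and $\int\theta'=0$. By the monotonicity of $a$,
$$|q(s)-\tilde v(s)|\le C\big[a(x+Ws,6W^2)-a(x+Ws,W^2)\big].$$
Combining the last two estimates proves the lemma. ∎

### B.2 A Curve That Forces Decay

**Proposition B.3.** *There is a function $v(x)=x^2/2+w(x)$, with $w\in C^2$ of period $1$ and $|w''|\le1/2$, which has the following properties.*

*(a) As $r\downarrow0$, $\|\Delta^2_rv'\|_\infty=O\big(r/\sqrt{\log(1/r)}\big)$. The modulus of continuity of $v''$ is $O\big(\log\log(1/r)/\sqrt{\log(1/r)}\big)$.*

*(b) Let $\psi$ be as in Section B.1, with $\mu(0,1,5)\le A$ and $a(x,64)\le A$ for $|x|\le1/2$. Then there is a point $|x_*|\le1/2$ such that*
$$a(x_*,u)\le\frac{C_*A}{\log^2(e/u)}\qquad(0<u\le1).$$
*The constant $C_*$ does not depend on $\psi$ or $A$.*

*Proof.* We use an absolute constant $K$, specified in Step 4, and then take $n_0\ge8$ sufficiently large. Constants denoted $C$ do not depend on $K$ or $n_0$. For $n\ge n_0$, set
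$$W_j=16^{-j},\qquad N_n=\lceil\log_2n\rceil,\qquad\kappa_n=\sqrt{\frac K{nN_n}},\qquad J_{n_0}=1,\qquad J_{n+1}=J_n+9N_n .$$
Within stage $n$ we abbreviate $J=J_n$ and $N=N_n$.

**Step 1: construction.** We construct smooth functions $v_n$ and periodic discrete sets $E_n$ such that $v_n''=1$ on $E_n$. The intervals $[c-W_J,c+W_J]$ with $c\in E_n$ are called *stage-$n$ intervals*. Their doubles will be disjoint.

Start with $v_{n_0}=x^2/2$ and $E_{n_0}=\mathbb Z$. Fix a smooth cutoff $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$v_{n+1}(x)=v_n(x)-\frac{\kappa_n}{4\pi^2}\sum_{c\in E_n}\chi\Big(\frac{x-c}{W_J}\Big)\sum_{i=J+1}^{J+8N}W_i^2\cos\frac{2\pi x}{W_i}.\tag{B.2}$$
For $0\le k\le4$, the term with index $i$ has $k$-th derivative at most $C\kappa_nW_i^{2-k}$. The last index used in $v_n$ is $J_n-N_{n-1}$. Since $16^{N_{n-1}}\ge n$ and $\kappa_m\le2\kappa_{m+1}$, summing a geometric series gives
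$$\|v_n^{(k)}\|_\infty\le C\kappa_nn^{-1}W_J^{2-k}\qquad(k=3,4).\tag{B.3}$$
In particular, $|v_n''-1|\le C\kappa_n/n$ on the union $O_n$ of the doubled stage-$n$ intervals.

On a stage-$n$ interval $I$ we thus have
$$v_{n+1}''-1=\kappa_n\big(S+O(1/n)\big),\qquad S(x)=\sum_{i=J+1}^{J+8N}\cos\frac{2\pi x}{W_i}.$$
Let $k$ be an integer. At $x=kW_{J+2N}$, every cosine with $i\ge J+2N$ equals $1$, so $S\ge4N$. At $x=(k+\frac13)W_{J+2N}$, each of these cosines equals $-1/2$ because $16\equiv1\pmod 3$, so $S\le-N$.

Hence $v''_{n+1}-1$ vanishes somewhere in each interval $[kW_{J+2N},(k+\frac13)W_{J+2N}]$ contained in $\frac34I$. Let $E_{n+1}$ consist of the smallest zero in each such interval. The doubled stage-$(n+1)$ intervals are disjoint and lie inside stage-$n$ intervals. Moreover:

$(*)$ For every $x\in\frac12I$, some stage-$(n+1)$ interval in $I$ lies entirely within distance $2W_{J+2N}$ of $x$.

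**Step 2: regularity.** Let $m>n$. The functions $v_m$ and $v_n$ agree off $O_n$. If $x\in O_n$, let $k<m$ be the largest index with $x\in O_k$. Then $v_m''(x)=v_{k+1}''(x)=1+O(\kappa_kN_k)$. It follows that
$$\|v_m''-v_n''\|_\infty\le C\kappa_nN_n=C\sqrt{KN_n/n}.$$
So $v_n$ converges in $C^2$ to a function $v=x^2/2+w$, and $|w''|\le1/2$ when $n_0$ is large.

For $W_{J_{n+1}}<r\le W_{J_n}$, this estimate and (B.3) bound the modulus of continuity of $v''$ at $r$ by $C\kappa_nN_n$. Since $\log(1/r)\asymp n\log n$ for large $n$, this is the stated modulus.

Every index $i$ in (B.2) is at most $10nN_n$, so $\kappa_n\le\sqrt{10K/i}$. Therefore
$$\|\Delta_r^2v'\|_\infty\le C\sqrt K\sum_{i\ge1}i^{-1/2}\min(W_i,\ r^2/W_i)=O\big(r/\sqrt{\log(1/r)}\big).$$
This proves (a).

**Step 3: the induction and a bound on $\mu$.** Normalize $A=1$ and put $b_n=(n_0/n)^3$. We construct nested stage-$n$ intervals $I_n$ such that
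$$a(x,W_{J_n}^2)\le b_n\qquad(x\in I_n).\tag{B.4}$$
The interval $I_{n_0}=[-\frac1{16},\frac1{16}]$ satisfies this by monotonicity. Suppose that $I_{n_0},\dots,I_n$ have been chosen.

Let $x\in I_n$ and $j>J_n$. We have $b_m\le\frac32b_{m+1}$ and $J_{m+1}\ge J_m+1$ for all $m$. So (B.4) at the stages up to $n$ gives
$$1\le(3/2)^jb_n,\qquad a(x,W_i^2)\le(3/2)^{j-i}b_n\quad(0\le i<j).$$
Lemma B.1(c), with base point $0$, gives $\mu(x,W_1,t)\le C$. For $i\ge1$, with base point $x$, it gives
$$\mu(x,W_{i+1},t)\le\tfrac12\mu(x,W_i,5)+C\,a(x,W_{i-1}^2).$$
Iterating and summing a geometric series of ratio $3/4$, we obtain an absolute constant $M$ such that
$$\mu(x,W_j,t)\le Mb_n\qquad(x\in I_n,\ j>J_n,\ 5\le t\le6).\tag{B.5}$$

**Step 4: loss during one stage.** Take $K=(320C_M)^2$, with $C_M$ from Lemma B.2. We claim that
$$a(x_1,W_{J+N}^2)\le(1-4/n)\,b_n\qquad\text{for some }x_1\in\tfrac12I_n .\tag{B.6}$$
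Suppose not. Then $a/b_n$ lies in $[1-4/n,1]$ on $\frac12I_n\times[W_{J+N}^2,W_J^2]$. The nonnegative functions
$$e_j(\xi)=\frac{a(\xi,W_{j-1}^2)-a(\xi,W_j^2)}{b_n},\qquad J<j\le J+N,$$
have sum at most $4/n$ on $\frac12I_n$. One of them has mean at most $4/(nN)=4\kappa_n^2/K$. For this $j$, tile $\frac12I_n$ by intervals of length $2W_j$, and choose a tile $[x-W_j,x+W_j]$ on which the same bound on the mean holds.

For large $n_0$ we have $4/n\le\delta_0$. By (B.5), Lemma B.2 applies with $A=b_n$, $W=W_j$ and $h=W_p/2$, for any $1\le p\le N$. With $l=j+p$, it gives
$$W_j^{-2}\operatorname*{avg}_{|\xi-x|\le W_j/2}|\Delta^4_{W_l/2}v(\xi)|\le C_M\big(W_p^4+4\kappa_n^2/K\big).\tag{B.7}$$

We now bound the left side from below. The cutoff in (B.2) equals $1$ at all points involved. The operator $\Delta^4_{W_l/2}$ multiplies $\cos(2\pi\xi/W_i)$ by $\big(2\sin\frac{\pi W_l}{2W_i}\big)^4$. This factor is $0$ for $i>l$ and $16$ for $i=l$. For the smaller indices,
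$$\sum_{i<l}W_i^2\Big(\frac{\pi W_l}{W_i}\Big)^4\le\frac{\pi^4}{255}W_l^2<\frac{W_l^2}2 .$$
By (B.3), the contribution of $v_n$ is at most $C\kappa_nW_l^2/n$. The same holds for $v-v_{n+1}$, since its supremum is at most $C\kappa_nW_{J+9N}^2$ and $l\le J+2N$. For large $n_0$, therefore,
$$|\Delta^4_{W_l/2}v(\xi)|\ge\frac{\kappa_nW_l^2}{4\pi^2}\Big(16\Big|\cos\frac{2\pi\xi}{W_l}\Big|-1\Big).$$
The averaging interval contains a whole number of periods, and the mean of $|\cos|$ is $2/\pi$. So (B.7) implies
$$\kappa_nW_p^2/5\le C_M\big(W_p^4+4\kappa_n^2/K\big).$$
Choose $p$ such that
$$\frac{\kappa_n}{2560C_M}<W_p^2\le\frac{\kappa_n}{10C_M}.$$
For large $n_0$ this $p$ lies in $[1,N]$, because $W_N^2\le n^{-8}$. We obtain $K<(320C_M)^2$, a contradiction. This proves (B.6).

**Step 5: conclusion.** By $(*)$, choose $I_{n+1}\subset I_n$ within distance $2W_{J+2N}\le2n^{-4}W_{J+N}$ of $x_1$. For $x\in I_{n+1}$, Lemma B.1(a) and (b) give
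$$a(x,W_{J_{n+1}}^2)\le\frac{1-4/n}{1-8n^{-4}}\,b_n\le(1-3/n)\,b_n\le b_{n+1}.$$
This completes the induction.

Let $x_*\in\bigcap_nI_n$. For $W_{J_{n+1}}^2<u\le W_{J_n}^2$, we have $a(x_*,u)\le(n_0/n)^3$ and $\log(e/u)\le Cn\log n$. For $W_1^2<u\le1$, we have $a(x_*,u)\le1$. This proves (b). ∎

### B.3 Proof of Theorem 4.1

Take $v$ from Proposition B.3. For $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and a large $R_0$, put
$$F(x,y,z)=e^{v(x)-y}-1+(x^2+y^2-R_0^2)_+^5+|z|^2 .\tag{B.8}$$
Assumption 3.1 holds, and $\nabla^2F\succ0$ because $v''\ge1/2$. On bounded sets,
$$|\Delta^2_h\nabla F|\le C\big(\|\Delta^2_{h_1}v'\|_\infty+|h|^2\big),$$
and the modulus of continuity of $\nabla^2F$ at $r$ is at most a constant times that of $v''$, plus $Cr$. The two regularity statements follow from Proposition B.3(a).

Inside the disc of radius $R_0$, the section of $\mathcal Y$ by $\{z=0\}$ coincides with $\{y>v(x)\}$. It therefore contains $\mathcal R$.

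Suppose that $\mathcal Y$ is admissible, and restrict the corresponding $\psi$ to this section. By continuity, the hypotheses of Proposition B.3(b) hold for some finite $A$. Hence
$$\int_0^1\psi_{yy}(x_*,v(x_*)+u)\,du=\int_0^1a(x_*,u)\,\frac{du}u<\infty .$$
So $\psi_y$ stays bounded along a vertical segment ending on $\partial\mathcal Y$. This contradicts the criterion stated after Definition 2.1. ∎

### B.4 Proof of Theorem 4.2

We superpose very flat polygonal approximations of the curve $v$ from Proposition B.3.

**Step 1: construction.** For small $\rho>0$, interpolate $v$ linearly at the points of $\rho\mathbb Z$. Convolve the result with a fixed smooth even probability density, rescaled to be supported in $[-\rho/4,\rho/4]$. This gives a smooth convex function $v^\rho$ with
$$0\le v^\rho-v\le\rho^2,\qquad\|(v^\rho)^{(k)}\|_\infty\le C\rho^{2-k}\quad(k=2,3,4).$$
It is affine on each interval $[(j+\frac14)\rho,(j+\frac34)\rho]$ with $j\in\mathbb Z$. It is not affine on any interval of length $2\rho$.

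For a large $n_1$, define
$$\rho_n=2^{-n!},\qquad r_n=\rho_n^{\,n},\qquad\sigma_n=\rho_n^{4n-4},$$
$$V_n(x)=\sigma_nv^{\rho_n}(x/r_n),\qquad V=\sum_{n\ge n_1}V_n .$$
Note that $r_n\rho_n=\rho_{n+1}$. On bounded sets, $V_n$ and its first two derivatives are $O(\rho_n^{2n-4})$. Also
$$\|V_n'''\|_\infty\le C\rho_n^{-6}\rho_{n+1},\qquad\|V_n''''\|_\infty\le C\rho_n^{-6}.$$
The $\alpha$-Hölder seminorm of $V_n'''$ is thus at most $C\rho_n^{(n+1)(1-\alpha)-6}$. This is summable for every $\alpha<1$, so $V\in C^{3,\alpha}_{\rm loc}$ for all $\alpha<1$.

The function $V$ is strictly convex, because on every interval some $V_n$ is not affine. For large $n_1$ we also have
$$\sum_{m>n}|V_m|\le\sigma_n\rho_n^2\quad\text{on }[-1,1]\qquad(n\ge n_1).\tag{B.9}$$

Define $F$ by (B.8) with $V$ in place of $v$. It is strictly convex and has the stated regularity. Suppose that $\mathcal Y$ is admissible, restrict the corresponding $\psi$ to $\{z=0\}$, and put
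$$\bar a(x,u)=u\,\psi_{yy}(x,V(x)+u).$$
As before, $\bar a$ is nondecreasing in $u$, so it is bounded for $|x|\le1$ and $0<u\le1$. Integrating in $u$ gives, in the same region,
$$\bar a\le C,\qquad|\psi_y|\le C\log(e/u),\qquad|\psi|\le C.\tag{B.10}$$
From now on, constants may depend on $\psi$ but not on $n$.

**Step 2: rescaling.** We construct nested closed intervals $I_n$ of length $\rho_n/2$, such that $\sum_{m<n}V_m$ agrees on $I_n$ with an affine function $L_n$. Start with $I_{n_1}=[0,\rho_{n_1}/2]$.

Given $I_n$, drop the index $n$ from $\rho,r,\sigma$ and put
$$\Psi(s,t)=\sigma^{-1}\psi\big(rs,\ L_n(rs)+\sigma(t+2\rho^2)\big),\qquad R=\rho/r=\sigma^{-1/4}.$$
The set $\{s:rs\in I_n\}$ is an interval of length $R/2$. Let $s_0$ be its midpoint. For $s$ in this interval, (B.9) shows that the point $(s,v(s)+u)$ corresponds to a point at height between $\sigma u$ and $\sigma(u+3\rho^2)$ above the graph of $V$.

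Let $a$ and $\mu$ be the quantities of Section B.1 for the pair $(\Psi,v)$, and put $\Phi(s,u)=\Psi(s,v(s)+u)$. By (B.10), for $rs\in I_n$,
$$a(s,u)\le C\quad(u\le100),\qquad|\Phi(s,5)|\le CR^4,\qquad|\Phi_u(s,5)|\le C\log R .$$

**Step 3: a base point with bounded $\mu$.** Let $(c_i)_{i=-2}^2=(1,-4,6,-4,1)$ and $p(i)=iw'(0)-i^2/2$. By the periodicity of $w$, for every integer $k$,
$$v(k)+iv'(k)-v(k+i)=p(i)\in[-4,0].$$
For $|k-s_0|\le R/8$, Taylor's formula in $u$ gives
$$\begin{aligned}\mu(k,1,5)&=\sum_ic_i\,\Phi(k+i,5+p(i))\\&=\sum_ic_i\big[\Phi(k+i,5)+p(i)\,\Phi_u(k+i,5)\big]+O(1).\end{aligned}$$
Fix a nonzero smooth function $\zeta\ge0$ supported in $[-\frac18,\frac18]$, and put $\zeta_k=\zeta((k-s_0)/R)$. The coefficients $c_i$ annihilate cubic polynomials, so
$$\sum_ic_i\zeta_{k-i}=O(R^{-4}),\qquad\sum_ic_i\,p(i)\,\zeta_{k-i}=O(R^{-2}).$$
Summation by parts yields
$$\sum_k\zeta_k\,\mu(k,1,5)\le CR\,\big(R^4R^{-4}+R^{-2}\log R+1\big)\le CR .$$
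Since $\sum_k\zeta_k\ge cR$, some integer $k$ with $|k-s_0|\le R/8$ satisfies $\mu(k,1,5)\le C$.

**Step 4: conclusion.** The shear $(s,t)\mapsto(s+k,\ t+ks+k^2/2)$ preserves the graph of $v$ and heights above it. Proposition B.3(b) therefore applies at the base point $k$, with $A$ independent of $n$. Together with Lemma B.1(b), it gives a point $s_*$ with $|s_*-k|\le1/2$ such that
$$a(s,64\rho^2)\le\frac C{\log^2(1/\rho)}\le\frac C{(n!)^2}\qquad(|s-s_*|\le\rho).$$
The interval $[s_*-\rho,s_*+\rho]$ contains an interval of length $\rho/2$ on which $v^\rho$ is affine. Let $I_{n+1}\subset I_n$ be its image under $s\mapsto rs$. It has length $\rho_{n+1}/2$, and $\sum_{m\le n}V_m$ is affine on it.

The heights above $V$ that correspond to $u=64\rho^2$ lie in $[64\sigma\rho^2,67\sigma\rho^2]$. By monotonicity,
$$\bar a(x,u)\le\frac C{(n!)^2}\qquad\big(x\in I_{n+1},\ 0<u\le U_n:=\sigma_n\rho_n^2\big).$$
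Let $x_*\in\bigcap_nI_n$. Since $\log(1/U_{n+1})=(4n+2)(n+1)!\log2$,
$$\int_0^{U_{n_1}}\bar a(x_*,u)\,\frac{du}u\le C\sum_{n\ge n_1}\frac{(4n+2)(n+1)!}{(n!)^2}<\infty .$$
As in Section B.3, this contradicts the Legendre property. ∎
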